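# Semidefinite Relaxation Shrinks a Noisy Sensor Network: Sharp Error Rates for Two Norms and Two Roundings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite programming, SDP, relaxation of sensor network localization, SNL, with independent Gaussian noise in the squared distances. Ding, Krislock, Qian and Wolkowicz chose a least squares objective for this problem because it gives the maximum likelihood estimate. We ask how much of the accuracy of maximum likelihood survives the relaxation.

Take random nodes in the unit cube, with radio range $R$, degrees of order $k$, and noise level $\sigma$. The Cramér–Rao error has order $\sigma/(R\sqrt k)$. We prove that the relaxation has error at least of order $\sigma/(R^2\sqrt k)$ whenever some piece of the boundary is free of anchors. The loss is the diameter of the network in hops. The bound holds for the $\ell_2$ and $\ell_1$ objectives, for every optimum, and for every rounding by orthogonal projection. With finitely many anchors, the estimates contract in every anchor-free ball.

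We give matching upper bounds when the anchors fill small cubes at the corners. For least squares with four corner anchors in the plane, the bounds match within a factor $\sqrt k$.

## 1 Introduction

In SNL, the positions of sensors are estimated from noisy distances between nearby nodes and from the known positions of some anchors. The SDP relaxation allows the sensors to leave the embedding space $\mathbb R^r$. Its optimum must then be rounded back to $\mathbb R^r$.

Ding, Krislock, Qian and Wolkowicz [7] make two changes to the relaxation of Biswas and Ye [5]. They replace the $\ell_1$ objective by least squares, which is maximum likelihood under Gaussian noise. They also replace projection onto the space of the anchors (their Method 1) by principal components followed by alignment with the anchors (their Method 2). Their tests favour Method 2, and they leave an error analysis of the two norms for future work.

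The likelihood argument applies to the problem before it is relaxed. This raises the question of this paper.

> *Does the relaxation keep the statistical accuracy of maximum likelihood, for either norm and either rounding?*

It does not. For a random geometric graph with anchors filling small corner cubes, the errors are as follows.

| Estimator | Order of the error |
|---|---|
| Unrelaxed least squares, as $\sigma\to0$ | $\sigma/(R\sqrt k)$ |
| SDP, $\ell_2$ or $\ell_1$, Method 1 or Method 2 | $\sigma/(R^2\sqrt k)$ |

For $n$ nodes in the plane with polylogarithmic degrees, the ratio is $\sqrt n$ up to logarithms.

The cause is a bias. By lifting the sensors in different directions, the relaxation fits part of the noise. This adds about $\sigma/\sqrt k$ to each squared distance. To compensate, the network contracts by a relative amount $\sigma/(R^2\sqrt k)$. The contraction has the same sign everywhere, so it accumulates across the network.

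### 1.1 Related Work

For exact data, So and Ye [14] characterized the networks on which the relaxation is exact. For noisy data, Biswas, Liang, Toh, Ye and Wang [4] observed that the estimates crowd toward the center. They attributed this to the high rank of the optimum, and proposed regularization and local refinement. We know of no earlier proof of the effect on random networks, or of its size.

The closest error analysis is that of Javanmard and Montanari [9]. They treat a trace minimization SDP without anchors, with adversarial errors bounded by $\sigma$. In our notation, their upper bound is $Ck^5\sigma/R^4$, and their lower bound is $c\min\{\sigma/R^4,1\}$ for specially chosen errors. They list independent mean zero noise as an open direction. Our lower bound holds for typical noise of that kind. Our upper bounds use the anchors and have $R^2$ in place of $R^4$.

Perturbation bounds for the unrelaxed problem, with constants that depend on the network, are given in [2]. Risk bounds for regularized distance matrix estimators, with complete or randomly sampled distances, are given in [8, 15]. Scaling laws for the Cramér–Rao bound appear in [12].

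We use several known ideas. A semidefinite constraint can by itself limit overfitting [13]. Local distance bounds give global upper bounds, as in the analysis of maximum variance unfolding [1]. We also use Nash's spirals [11] and the path method for comparing Dirichlet forms [6].

### 1.2 Outline

Section 2 formulates the problem. Section 3 bounds the correlation between the noise and any feasible distance matrix. Section 4 treats the optimality conditions of both norms. The main contributions are in Sections 5 and 6:

> (i) a lower bound for both norms and all projections (Theorem 5.1); (ii) the inward direction of the error (Theorem 5.2); and (iii) upper bounds for Methods 1 and 2 (Theorem 6.1).

Section 6 ends with the comparison to maximum likelihood. Section 7 contains concluding remarks.

## 2 SNL Problem Formulation

Fix $r\ge2$ and let $Q=[0,1]^r$. The nodes $p_1,\dots,p_n$ are independent and uniform in $Q$, except that a fixed number may be anchors at prescribed points. The anchor set $\mathcal A$ depends only on the positions, and it affinely spans $\mathbb R^r$. The other nodes are sensors. The matrices $P$ and $A$ have as rows all the positions and the anchor positions, respectively.

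The edge set is $\mathcal E=\{ij:\|p_i-p_j\|\le R\}$. The data are
$$E_{ij}=\|p_i-p_j\|^2+\sigma\xi_{ij},\qquad ij\in\mathcal E,$$
where $\sigma>0$ and the $\xi_{ij}$ are independent standard normal variables. Put
$$k=nR^r,\qquad \varepsilon=\frac{\sigma}{\sqrt k},\qquad \eta=\frac{\sigma}{R^2\sqrt k}.$$

**Assumption 2.1.** *As $n\to\infty$, we have $R\to0$, $k/\log n\to\infty$, and $\eta\to0$.*

This allows arbitrarily small noise. It also allows constant relative noise, $\sigma=R^2$.

Let $\mathcal K(Y)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$. Call $Y$ *feasible* if $Y\succeq0$ and its anchor block is $AA^T$. The two relaxations minimize, over feasible $Y$,
$$(SNL_2)\quad \sum_{e\in\mathcal E}(\mathcal K(Y)_e-E_e)^2,\qquad\qquad (SNL_1)\quad \sum_{e\in\mathcal E}|\mathcal K(Y)_e-E_e| .$$
The first is the model of [7], with unit weights and no distance bounds. The second is that of [5]; see [7, Lemma 4.2]. Edges between anchors contribute only a constant.

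The feasible matrices are the Gram matrices of points $q_i=(x_i,h_i)$, with $x_i\in\mathbb R^r$ and $h_i$ of any dimension, such that $q_a=(p_a,0)$ for $a\in\mathcal A$.

- **Method 1** returns the $x_i$.
- **Method 2** puts the origin at the centroid of the anchors and factors a best rank $r$ approximation of $Y$. It then applies the orthogonal matrix that best fits the anchor rows to $A$.

Both are *projection estimates*, i.e. $\hat x_i=V^Tq_i+v_0$, where $q$ is optimal and $V^TV=I_r$. In our lower bounds, $V$ and $v_0$ may even depend on the true positions. We measure the error by
$$\operatorname{err}(\hat x)=\frac1n\sum_{i\notin\mathcal A}\operatorname{dist}(p_i,\partial Q)\,\|\hat x_i-p_i\| .$$
A lower bound on $\operatorname{err}$ is also a lower bound on the unweighted mean error.

**Notation.** The set
$$\mathcal D=\{\mathcal K(Y)-\mathcal K(PP^T):Y\text{ feasible}\}$$
is convex and contains $0$. We write $\Theta$ for a general element and $\Delta$ for an optimal one. For functions on the edges, put
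$$\langle f,g\rangle=\frac1{nk}\sum_{e\in\mathcal E}f_eg_e,\qquad \|f\|_2=\langle f,f\rangle^{1/2},\qquad \|f\|_1=\langle|f|,1\rangle .$$
Vector norms without a subscript are Euclidean, and $\mathbf e_i$ is a unit coordinate vector. An edge $e=ij$ has midpoint $m_e$ and scaled direction $z_e=\pm(p_j-p_i)/R$.

We write whp for "with probability tending to one". Random $o(\cdot)$ terms are meant in probability. The constants $c,C>0$ never depend on $n,R,\sigma$.

Choose $\delta\to0$ with $\delta^{3r}k/\log n\to\infty$. Apply Chernoff's bound to a grid of side about $\delta^3R$. Whp every axis-parallel cube $S\subset Q$ of side at least $\delta^2R$ then contains $(1+o(1))\,n\operatorname{vol}(S)$ nodes, uniformly in $S$. We fix such positions, so that from now on only the noise is random.

The graph is connected, so optima exist, and all degrees have order $k$. For continuous $\Psi(x,z)$, even in $z$,
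$$\langle\Psi(m_e,z_e),1\rangle\to\frac12\int_Q\int_{\|z\|\le1}\Psi(x,z)\,dz\,dx. \tag{2.1}$$

## 3 Distance Geometry

### 3.1 Chains of Cliques

For $d\in\mathbb R^n$, write $p(d)=\sum d_ip_i$ and $q(d)=\sum d_iq_i$. If $\Theta\in\mathcal D$ comes from $q$ and $\sum d_i=0$, then
$$B(d):=-\tfrac12d^T\Theta d=\|q(d)\|^2-\|p(d)\|^2. \tag{3.1}$$
We use affine combinations of nodes as points that can be placed anywhere.

**Lemma 3.1.** *Let $S\subset Q$ be an axis-parallel cube of side $s\ge\delta R$, and let $\nu=ns^r$.*

1. *For $x\in S$ there is a vector $\mu$, supported on the nodes of $S$ and affine in $x$, with entries $O(1/\nu)$, $\sum\mu_i=1$ and $p(\mu)=x$.*
2. *There are weights $a_i=1+o(1)$ such that $\nu^{-1}\sum_{p_i\in S}a_i\pi(p_i)$ is the mean of $\pi$ over $S$, for each polynomial $\pi$ of degree at most two.*

**Proof.** Let $\boldsymbol\pi$ list an orthonormal basis, starting with $1$, for the polynomials of degree at most one (part 1) or two (part 2), under the uniform distribution on $S$. Its entries are bounded, and
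$$G=\nu^{-1}\sum_{p_i\in S}\boldsymbol\pi(p_i)\boldsymbol\pi(p_i)^T=I+o(1).$$
Take $\mu_i=\nu^{-1}\boldsymbol\pi(p_i)^TG^{-1}\boldsymbol\pi(x)$ and $a_i=\boldsymbol\pi(p_i)^TG^{-1}\mathbf e_1$. ∎

Partition $Q$ into equal cubes of diameter between $R/20$ and $R/10$, called *cells*. Let $\mu_x$ be the vector of part 1 for the cell containing $x$. Its entries are $O(1/k)$.

A *chain* from a point $x$ to a node $j$ has $N\ge4\|p_j-x\|/R$ steps. Put
$$y_l=x+\tfrac lN(p_j-x),\qquad \mu^l=\mu_{y_l}\ \ (0\le l<N),\qquad \mu^N=\mathbf e_j,\qquad d^l=\mu^l-\mu^{l-1}.$$
For a chain from a node $i$, take $x=p_i$ and replace $\mu^0$ by $\mathbf e_i$. The supports of $d^l$ and of $d^{l+1}-d^l$ have diameter at most $R/2+R/5$, so they are cliques.

**Lemma 3.2.** *For every chain and every $\Theta\in\mathcal D$,*
$$B(\mu^N-\mu^0)=N\sum_lB(d^l)-\sum_{l<l'}\|q(d^l)-q(d^{l'})\|^2 .$$

**Proof.** Apply the identity $\|\sum v_l\|^2=N\sum\|v_l\|^2-\sum_{l<l'}\|v_l-v_{l'}\|^2$ to the $q(d^l)$ and to the $p(d^l)$. The latter are all equal. Subtract. ∎

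### 3.2 Correlation with the Noise

View an edge function $\zeta$ as a symmetric matrix that vanishes off $\mathcal E$. Define
$$J_i(\zeta)=\frac1{\sqrt k}\Big(\|\zeta\|_{\rm op}+\sum_{\text{cells }S}\Big\|\sum_{p_j\in S}\zeta_{ij}\big(1,\tfrac{p_j-p_i}R\big)\Big\|\Big).$$
Only boundedly many cells contribute for each $i$. Let $J_{\rm rms}$ and $J_{\max}$ be the root mean square and the maximum of the $J_i$.

**Lemma 3.3.** *Suppose that $\Theta\in\mathcal D$, and that $\Theta=\Theta'+\Theta''$ on $\mathcal E$. Then*
$$|\langle\zeta,\Theta\rangle|\le\frac C{\sqrt k}\big(J_{\rm rms}(\zeta)\|\Theta'\|_2+J_{\max}(\zeta)\|\Theta''\|_1\big).$$

**Proof.** Let $\mathcal E_i(L)$ be the set of edges with both ends within $LR$ of $p_i$. Put
$$\alpha_i(L)=\frac1k\sum_{j:\,ij\in\mathcal E}|\Theta_{ij}|+\frac1{k^2}\sum_{e\in\mathcal E_i(L)}|\Theta_e|,\qquad \alpha_i=\alpha_i(5).$$
We first show that
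$$|\Theta_{ij}|\le C(\alpha_i(3)+\alpha_j(3))\qquad\text{whenever }\|p_i-p_j\|\le2R. \tag{3.2}$$
Take a chain of eight steps from $i$ to $j$, so that $\Theta_{ij}=B(\mu^8-\mu^0)$. Each of $d^l$ and $d^{l+1}-d^l$ is supported on a clique. Its entries are $O(1/k)$, except for at most one bounded entry, at $i$ or $j$. Since $\Theta$ has zero diagonal, $|B|$ at these vectors obeys the bound in (3.2). Moreover, $\|q(d^{l+1})-q(d^l)\|^2=B(d^{l+1}-d^l)$ by (3.1). Lemma 3.2 and the triangle inequality give (3.2).

Now put
$$b_i=\mathbf e_i-\mu_{p_i},\qquad \theta_i(y)=(\mathbf e_i-\tfrac12\mu_{p_i})^T\Theta\mu_y .$$
The entries of $b_i$ sum to zero and $p(b_i)=0$. Thus $b_i^T\Theta b_j=-2q(b_i)\cdot q(b_j)$. Expanding the left side gives
$$\Theta_{ij}=\theta_i(p_j)+\theta_j(p_i)-2\,q(b_i)\cdot q(b_j).$$
Here $\|q(b_i)\|^2=B(b_i)\le C\alpha_i$.

On each cell within distance $R$ of $p_i$, the function $\theta_i$ is affine. By (3.2), it is bounded there by $C\alpha_i$. So its coefficients in the variables $(1,(y-p_i)/R)$ are $O(\alpha_i)$. Therefore
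$$\Big|\sum_e\zeta_e\Theta_e\Big|\le\sum_i\Big|\sum_j\zeta_{ij}\theta_i(p_j)\Big|+\|\zeta\|_{\rm op}\sum_i\|q(b_i)\|^2\le C\sqrt k\sum_i\alpha_iJ_i(\zeta).$$

Finally, $\alpha_i\le\alpha_i'+\alpha_i''$, where these are formed from $\Theta'$ and $\Theta''$. Counting edges gives $\sum\alpha_i'^2\le Cn\|\Theta'\|_2^2$ and $\sum\alpha_i''\le Cn\|\Theta''\|_1$. Apply Hölder's inequality and divide by $nk$. ∎

Put $\gamma=(\log n/k)^{1/4}$, which tends to zero. Let $I_e$ be the indicator of $|\xi_e|\le\gamma$.

**Lemma 3.4.**

1. *If $\zeta=\xi$ or $\zeta=\operatorname{sign}\xi$, then whp $J_{\rm rms}\le C_0$ and $J_{\max}\le C\sqrt{\log n}$. In particular, $\|\zeta\|_{\rm op}\le C_0\sqrt k$.*
2. *If $\zeta_e=\pm I_e$, with independent random signs, then $\mathbb EJ_{\rm rms}\le C\sqrt\gamma$ and $\mathbb EJ_{\max}\le C\sqrt{\log n}$.*

**Proof.** Suppose a symmetric $n\times n$ matrix has independent standard normal or random sign entries on the edges of a graph of maximum degree $D$. Then its expected norm is at most $C(\sqrt D+\sqrt{\log n})$ [3, Theorem 1.1, Corollary 3.2].

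In part 1, $D=O(k)$. In part 2, condition on the $I_e$. The graph of edges with $I_e=1$ has $\mathbb ED\le C(\gamma k+\log n)\le C\gamma k$.

The inner sums in $J_i$ have variance $O(k)$ in part 1 and $O(\gamma k)$ in part 2. In both parts they are subgaussian at scale $O(\sqrt k)$. This gives all the bounds in expectation, and bounds all these sums by $C\sqrt{k\log n}$ whp.

The function $J_{\rm rms}$ is convex and $O(k^{-1/2})$-Lipschitz in $\zeta$. Gaussian concentration, or Talagrand's inequality for signs, completes part 1. ∎

## 4 Optimality Conditions for the SDP Relaxations

### 4.1 The Two Norms

The next lemma contains all that we need about the objective function. Put $(\zeta,\kappa)=(\xi,1)$ for $SNL_2$, and $(\zeta,\kappa)=(\operatorname{sign}\xi,\sqrt{\pi/2})$ for $SNL_1$.

**Lemma 4.1.** *For either relaxation, whp each optimal $\Delta$ has a multiplier $\omega\in\mathbb R^{\mathcal E}$ with the following properties. The bounds are uniform over the optima, and $C$ depends only on $r$.*

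- (a) *$\Delta=\Delta'+\Delta''$ on $\mathcal E$, with $\|\Delta'\|_2\le C\varepsilon$ and $\|\Delta''\|_1=o(\varepsilon)$. For $SNL_2$, $\Delta''=0$.*
- (b) *$\langle\omega,\Theta\rangle\ge\langle\omega,\Delta\rangle\ge-C\varepsilon^2$ for all $\Theta\in\mathcal D$.*
- (c) *$\langle\omega,t\rangle=\langle\Delta,t\rangle+o(\varepsilon)$ for any given nonrandom $t$ with bounded entries.*
- (d) *$\|\omega+\kappa\sigma\zeta\|_2=o(\sigma)$.*

**Proof.** *The $\ell_2$ norm.* Take $\omega=\Delta-\sigma\xi$. The first inequality in (b) is the optimality condition. At $\Theta=0$, with Lemmas 3.3 and 3.4, it gives
$$\|\Delta\|_2^2\le\sigma\langle\xi,\Delta\rangle\le C\varepsilon\|\Delta\|_2 .$$
This proves (a), (b) and (d). For (c), note that $\sigma\langle\xi,t\rangle$ has standard deviation $O(\varepsilon/\sqrt n)$.

*The $\ell_1$ norm.* Lemma 3.3 is homogeneous in $\Theta$, so we may divide $\mathcal D$ by $\sigma$ and take $\sigma=1$. Then $\varepsilon=k^{-1/2}=\gamma^2/\sqrt{\log n}$. We have
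$$|x-\xi_e|-|\xi_e|=-\zeta_ex+2(\zeta_ex-|\xi_e|)_+ . \tag{4.1}$$
Let $\varphi$ be the normal density, and put
$$H(x)=\mathbb E\big[2I_e(\zeta_ex-|\xi_e|)_+\big]=2\int_0^\gamma(|x|-y)_+\varphi(y)\,dy\ \ge\ c\min\{x^2,\gamma|x|\}.$$
For a constant $K$, let $\mathcal D_K=\{\Theta\in\mathcal D:\langle H(\Theta),1\rangle\le K^2\varepsilon^2\}$. Split $\Theta\in\mathcal D_K$ so that $\Theta'$ holds the entries of modulus at most $\gamma$ and $\Theta''$ holds the rest. Then
$$\|\Theta'\|_2\le CK\varepsilon,\qquad \|\Theta''\|_1\le\frac{CK^2\gamma\varepsilon}{\sqrt{\log n}},\qquad \|\mathbf 1_{|\Theta|>\gamma}\|_1\le\frac{CK^2\varepsilon}{\sqrt{\log n}} . \tag{4.2}$$

We need a uniform law of large numbers on $\mathcal D_K$. Let $\psi_e(x)$ be $L$-Lipschitz functions, determined by $\xi_e$, with $\psi_e(0)=O(1)$ and with $\psi_e\equiv0$ when $I_e=0$. Put $\bar\psi_e(x)=\mathbb E\psi_e(x)$. We claim that
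$$\mathbb E\sup_{\Theta\in\mathcal D_K}|\langle\psi(\Theta)-\bar\psi(\Theta),1\rangle|=O(L\sqrt\gamma\,\varepsilon^2)+o(\varepsilon^2). \tag{4.3}$$
The values at $0$ contribute $O((nk)^{-1/2})=o(\varepsilon^2)$. For the rest, symmetrize and condition on $\xi$. The contraction principle [10, Theorem 4.12] says that applying $L$-Lipschitz maps that vanish at $0$ to the coordinates increases the expected supremum of the modulus of a random sign sum by a factor of at most $2L$. This leaves $4L\,\mathbb E\sup_{\mathcal D_K}|\langle\pm I,\Theta\rangle|$. Now (4.3) follows from Lemma 3.3, Lemma 3.4(2) and (4.2).

*Parts (a), (b), (d).* Let $F(\Theta)=\|\Theta-\xi\|_1-\|\xi\|_1$. Apply (4.3) to $2I_e(\zeta_ex-|\xi_e|)_+$, and Lemma 3.3 to the linear term in (4.1). Whp,
$$F(\Theta)\ge\langle H(\Theta),1\rangle-CK\varepsilon^2-o(\varepsilon^2)\qquad\text{on }\mathcal D_K,$$
with $C$ independent of $K$. Fix $K>C+1$. Then $F>0$ wherever $\langle H(\Theta),1\rangle=K^2\varepsilon^2$. By convexity, $F\le0$ on the segment from $0$ to an optimum. Thus every optimum lies in $\mathcal D_K$ and has $F(\Delta)\ge-C\varepsilon^2$. Part (a) follows from (4.2).

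There is a subgradient $w$ of $F$ at $\Delta$ with $\langle w,\Theta-\Delta\rangle\ge0$ on $\mathcal D$. It satisfies $\langle w,\Delta\rangle\ge F(\Delta)-F(0)$. So $\omega=\kappa w$ satisfies (b). By (4.1),
$$w_e=-\zeta_e+2\zeta_e\theta_e,\qquad \mathbf 1\{\zeta_e\Delta_e>|\xi_e|\}\le\theta_e\le\mathbf 1\{\zeta_e\Delta_e\ge|\xi_e|\}.$$
If $\theta_e\ne0$, then $I_e=1$ or $|\Delta_e|>\gamma$. This happens on a vanishing fraction of the edges, which proves (d).

*Part (c).* Let $\tau=\gamma^{1/4}\varepsilon$ and $\operatorname{ramp}(y)=\min\{1,y_+/\tau\}$. Define
$$\psi_e^-(x)=I_e\operatorname{ramp}(\zeta_ex-|\xi_e|),\qquad \psi_e^+(x)=I_e\operatorname{ramp}(\zeta_ex-|\xi_e|+\tau).$$
If $|\Delta_e|\le\gamma$, then $\psi_e^-(\Delta_e)\le\theta_e\le\psi_e^+(\Delta_e)$. By (4.2), the other edges contribute $o(\varepsilon)$ to any average of bounded terms. For $|x|\le\gamma$,
$$\mathbb E[\psi_e^+(x)-\psi_e^-(x)]=O(\tau),\qquad \mathbb E[2\zeta_e\psi_e^-(x)]=2\varphi(0)x+O(\tau+|x|^3).$$
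Apply (4.3) to $\psi^+-\psi^-$ and to $2t\zeta\psi^-$, with $L=O(1/\tau)$. The error is $O(\gamma^{1/4}\varepsilon)+o(\varepsilon^2)$. Hence
$$\langle w+\zeta,t\rangle=2\varphi(0)\langle\Delta',t\rangle+o(\varepsilon).$$
Since $2\varphi(0)=1/\kappa$, and both $\langle\zeta,t\rangle$ and $\langle\Delta'',t\rangle$ are $o(\varepsilon)$, we get (c). ∎

By (a), a bounded test function $t$ may be replaced by any bounded $\tilde t$ with $\|t-\tilde t\|_2=o(1)$. This changes $\langle\Delta,t\rangle$ by $o(\varepsilon)$. We use this without comment.

### 4.2 Two Feasible Perturbations

The constants $c_1,C_1$ below depend only on $r$, and all smooth functions are fixed as $n\to\infty$. First, the fitted distances are too long on average.

**Lemma 4.2.** *Let $\chi_0:Q\to[0,1]$ be smooth and zero at the anchors. Then*
$$\langle\Delta,\chi_0(m_e)\rangle\ge\Big(c_1\int\chi_0-o(1)\Big)\varepsilon .$$

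**Proof.** Let $G$ be diagonal, with entries $G_i=\sqrt{\chi_0(p_i)}$. By Lemma 3.4, whp
$$Z=G\Big(I-\frac{\zeta}{C_0\sqrt k}\Big)G\succeq0 .$$
The anchor rows of $Z$ vanish. So $\Delta+\mathcal K(Z)\in\mathcal D$, and (b) gives $\langle\omega,\mathcal K(Z)\rangle\ge0$. On an edge,
$$\mathcal K(Z)_{ij}=G_i^2+G_j^2+\frac{2G_iG_j\zeta_{ij}}{C_0\sqrt k}.$$
Using (d), we obtain
$$\langle\omega,G_i^2+G_j^2\rangle\ge\frac{2\kappa\varepsilon}{C_0}\big(\langle\zeta_{ij}^2,G_iG_j\rangle-o(1)\big).$$
By (2.1) and Chebyshev's inequality, the average on the right tends to a positive multiple of $\int\chi_0$. By (c), the left side is $2\langle\Delta,\chi_0(m_e)\rangle+o(\varepsilon)$. ∎

Second, averages weighted by a quadratic in $z_e$ cannot be large in places where the network is free to contract.

**Lemma 4.3.** *Let $v:Q\to\mathbb R^r$ and $\phi:Q\to\mathbb R^{2r}$ be smooth and zero at the anchors. With $D$ denoting the Jacobian, put*
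$$M=Dv+Dv^T+D\phi^TD\phi .$$
*For a continuous function $\chi$ and a symmetric matrix $T$,*
$$\langle\Delta,\chi(m_e)\,z_e^TTz_e\rangle\le\big(C_1\|M+\chi T\|_{L^2(Q)}+o(1)\big)\varepsilon .$$

**Proof.** Let $\lambda=\sqrt\eta$. The points $(p_i+\lambda v(p_i),\sqrt\lambda\,\phi(p_i))$ are feasible. They give a nonrandom $\Theta\in\mathcal D$ with
$$\Theta_e=\lambda R^2\big(z_e^TM(m_e)z_e+O(R+\lambda)\big).$$
By (b) and (c),
$$\langle\Delta,z_e^TM(m_e)z_e\rangle\ge-\frac{C\varepsilon^2}{\lambda R^2}-o(\varepsilon)=-C\sqrt\eta\,\varepsilon-o(\varepsilon).$$
So the quantity to be bounded is at most $\langle\Delta,z_e^T(M+\chi T)(m_e)z_e\rangle+o(\varepsilon)$. Apply (a), Cauchy–Schwarz and (2.1). ∎

## 5 Estimating Sensor Positions: Lower Bounds

### 5.1 Balanced Edge Weights

We pass from distances to positions by summation by parts. For weights $t$, this produces a force $\sum_jt_{ij}(p_j-p_i)$ at each node. The irregular spacing of the nodes makes this force too large for the weights of Section 4.2. A small correction removes the excess.

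For $f(z)\in\{1,\|z\|^2,z_r^2\}$, let
$$\Sigma_f=\frac12\int_{\|z\|\le1}f(z)zz^T\,dz\succ0 .$$

**Lemma 5.1.** *Let $\chi:Q\to[0,1]$ be smooth, with support in the interior of $Q$. For large $n$ there are nonrandom weights $0\le t_e\le2$, zero unless $m_e$ is within $R$ of $\operatorname{supp}\chi$, such that:*

1. *$t_e=\chi(m_e)f(z_e)+o(1)$, uniformly over edges of length at most $(1-C\delta)R$;*
2. *$\sum_jt_{ij}(p_j-p_i)=kR^2\big(\Sigma_f\nabla\chi(p_i)+o(1)\big)$, uniformly in $i$.*

**Proof.** Partition $Q$ into cubes of side $s\in[\delta R,2\delta R]$. Take $\nu$ and $a_i$ from Lemma 3.1. Write $p_i=c_i+y_i$, where $c_i$ is the center of the cube containing $p_i$. Put
$$\Lambda=\{w\in s\mathbb Z^r:\|w\|\le R-s\sqrt r\},\qquad \Gamma=\Big(\sum_{w\in\Lambda} f(w/R)\Big)\Big(\sum_{w\in\Lambda} f(w/R)ww^T\Big)^{-1}.$$
Then $\Gamma=O(R^{-2})$. If $w=c_j-c_i\in\Lambda$, set
$$t_{ij}=a_ia_j\,\chi(c_i+w/2)\,f(w/R)\,\big[1+(y_i-y_j)\cdot\Gamma w\big].$$
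Otherwise set $t_{ij}=0$. These weights are symmetric and are supported on edges. The bracket is $1+O(\delta)$, which gives part 1.

For part 2, fix $i$ and sum over $j$ in the cube with center $c_i+w$. Including $j=i$ changes nothing. Lemma 3.1(2) gives
$$\frac1\nu\sum_ja_j\big[1+(y_i-y_j)\cdot\Gamma w\big](w+y_j-y_i)=\Big\{w-(y_i\cdot\Gamma w)y_i-\frac{s^2}{12}\Gamma w\Big\}+\big\{ww^T\Gamma y_i-y_i\big\}.$$
The right side is $w+O(\delta R)$. Its sum over $\Lambda$ against $f(w/R)$ is exactly zero: the first part is odd in $w$, and the second cancels by the choice of $\Gamma$.

Now expand $\chi(c_i+w/2)=\chi(c_i)+\frac12\nabla\chi(c_i)\cdot w+O(R^2)$. The constant term contributes nothing. The rest contributes
$$a_i\nu\sum_{w\in\Lambda} f(w/R)\big(\tfrac12ww^T\nabla\chi(c_i)+o(R^2)\big).$$
This is a Riemann sum for the expression in part 2. ∎

From now on, $T$ is $I$ or $\mathbf e_r\mathbf e_r^T$, and $f(z)=z^TTz$. The functions $\chi,\chi_0$ are as in Lemma 5.1, with $\chi_0\not\equiv0$ and $\chi\ge\frac12$ on a neighbourhood of $\operatorname{supp}\chi_0$. Let $t$ and $t^0$ be the weights for $(\chi,f)$ and $(\chi_0,1)$.

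**Lemma 5.2.** *There is $\beta_0>0$, depending only on $r$, such that for large $n$, all $\beta\le\beta_0$, and all vectors $g_i$,*
$$\sum_{ij\in\mathcal E}(t_{ij}-\beta t^0_{ij})\|g_i-g_j\|^2\ge0 .$$

**Proof.** Let $t^0_{ij}>0$. For $l=1,2,3$, take the point $p_i+\frac l4(p_j-p_i)$, and shift it by $\frac R2\mathbf e_r$ if $l$ is odd. Independently choose a uniformly random node within $R/16$ of each of these points. This gives a path of four steps from $i$ to $j$.

Each step has length at most $7R/8$ and changes the last coordinate by at least $R/8$. So each step is an edge with $t_e\ge1/200$. Also, $\|g_i-g_j\|^2$ is at most four times the sum of the squared increments of $g$ along the path.

A given edge can be the first or last step for $O(k)$ pairs $ij$, each with probability $O(1/k)$. It can be a middle step for $O(k^2)$ pairs, each with probability $O(1/k^2)$. Taking expectations and summing gives
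$$\sum t^0_{ij}\|g_i-g_j\|^2\le C\sum t_{ij}\|g_i-g_j\|^2 .$$
Take $\beta_0=1/C$. ∎

**Lemma 5.3.** *Suppose that the anchors stay a fixed positive distance from $\operatorname{supp}\chi$. Let $0<\beta\le\beta_0$. Suppose that some $v,\phi$, as in Lemma 4.3, satisfy*
$$C_1\|M+\chi T\|_{L^2(Q)}\le\tfrac12c_1\beta\int\chi_0 . \tag{5.1}$$
*Then there are nonrandom vectors*
$$F_i=\Sigma_f\nabla\chi(p_i)-\beta\Sigma_1\nabla\chi_0(p_i)+o(1),$$
*zero unless $p_i$ is within $2R$ of $\operatorname{supp}\chi$, such that whp every projection estimate satisfies*
$$\frac1n\sum_iF_i\cdot(\hat x_i-p_i)\ge c\,\eta .$$

**Proof.** Let $\tilde t=t-\beta t^0$ and $F_i=(kR^2)^{-1}\sum_j\tilde t_{ij}(p_j-p_i)$. These vectors have the stated form by Lemma 5.1(2). Lemmas 4.2, 4.3 and 5.1(1), with (5.1), give whp
$$\langle\tilde t,\Delta\rangle\le-2c\,\varepsilon,\qquad c=\tfrac15c_1\beta\int\chi_0 .$$

Move the optimal points $q_i$ rigidly so that their first $r$ coordinates are the $\hat x_i$. This does not change $\Delta$. Put $u_i=\hat x_i-p_i$ and $g_i=q_i-(p_i,0)$. Then, exactly,
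$$\Delta_{ij}=2(p_i-p_j)\cdot(u_i-u_j)+\|g_i-g_j\|^2 .$$
Multiply by $\tilde t_{ij}$ and sum. By Lemma 5.2 the quadratic terms have a nonnegative sum. Hence
$$\langle\tilde t,\Delta\rangle\ge-\frac{2R^2}n\sum_iF_i\cdot u_i .$$
Compare the two bounds and use $\eta=\varepsilon/R^2$. ∎

### 5.2 Shrinkage of the Network

**Theorem 5.1.** *Suppose that a fixed neighbourhood of some point of $\partial Q$ contains no anchor. Then there is $c>0$ such that whp every projection estimate, from $SNL_2$ or from $SNL_1$, satisfies*
$$\operatorname{err}(\hat x)\ge c\,\frac{\sigma}{R^2\sqrt k}.$$

**Proof.** Write $x=(x',x_r)$. By symmetry, we may assume that $U\times[0,d_0]$ contains no anchor, where $U$ is a closed ball in $(0,1)^{r-1}$.

Fix smooth functions $\vartheta_1,\vartheta_2$ with values in $[0,1]$, supported in the interior of $U$ and in $(1,2)$, respectively. Choose each to equal $1$ on some open set. For $d<d_0/3$, put
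$$\chi(x)=\vartheta_1(x')\,\vartheta_2(x_r/d).$$
Choose $\chi_0$ supported in the interior of $\{\chi=1\}$, with $\int\chi_0\ge cd$. Take $T=\mathbf e_r\mathbf e_r^T$, $\beta=\beta_0$, $\phi=0$, and
$$v(x)=\tfrac12\vartheta_1(x')\Big(\int_{x_r}^\infty\vartheta_2(y/d)\,dy\Big)\mathbf e_r .$$

This field vanishes at the anchors, and $M_{rr}=-\chi$. The other entries of $M$ are $O(d)$ and are supported on a set of volume $O(d)$. So the left side of (5.1) is $O(d^{3/2})$, while the right side is at least $cd$. Fix $d$ small enough that (5.1) holds.

The vectors $F_i$ of Lemma 5.3 are bounded. They are nonzero only at sensors whose distance from $\partial Q$ is bounded below. The result follows. ∎

The number of anchors in Theorem 5.1 is unrestricted. When it is fixed, we can say where the error occurs and which way it points.

**Theorem 5.2.** *Suppose that the anchors form a fixed finite set. Let $U$ be any closed ball in the interior of $Q$ that contains no anchor, and let $x_0$ be its center. There are $c>0$, a bounded radial function $w\ge0$, and vectors*
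$$F_i=w(p_i)(x_0-p_i)+o(1),$$
*independent of the noise, such that whp every projection estimate, from $SNL_2$ or from $SNL_1$, satisfies*
$$\frac1n\sum_{p_i\in U}F_i\cdot(\hat x_i-p_i)\ge c\,\frac{\sigma}{R^2\sqrt k}.$$

**Proof.** Take $T=I$. Let $\chi,\chi_0$ be smooth functions of $\|x-x_0\|^2$, supported in the interior of $U$. Choose the profile of $\chi$ to be nonincreasing, with negative derivative on the support of the profile of $\chi_0$. The matrices $\Sigma_f$ and $\Sigma_1$ are positive multiples of $I$. So for a small fixed $\beta\le\beta_0$,
$$\Sigma_f\nabla\chi-\beta\Sigma_1\nabla\chi_0=w(x)(x_0-x),\qquad w\ge0 .$$

It remains to verify (5.1). A finite set has zero capacity when $r\ge2$. That is, there is a smooth $\varrho:Q\to[0,1]$, zero near the anchors, for which $\|1-\varrho\|_{L^2}+\|\nabla\varrho\|_{L^2}$ is as small as we wish. (Use a logarithmic cutoff when $r=2$.) Put $a=\varrho\sqrt{2-\chi}$ and
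$$v(x)=-\varrho(x)\,x,\qquad \phi(x)=\frac{a(x)}L\big(\cos Lx_1,\sin Lx_1,\dots,\cos Lx_r,\sin Lx_r\big).$$
Then $D\phi^TD\phi=a^2I+rL^{-2}\nabla a\nabla a^T$, and so
$$M+\chi I=(1-\varrho)\big(\chi(1+\varrho)-2\varrho\big)I-x\nabla\varrho^T-\nabla\varrho\,x^T+\frac r{L^2}\nabla a\nabla a^T .$$
Choosing first $\varrho$ and then $L$ makes this arbitrarily small in $L^2$. Apply Lemma 5.3. ∎

## 6 Estimating Sensor Positions: Upper Bounds

### 6.1 Methods 1 and 2

All chains now have $N=\lceil4\sqrt r/R\rceil$ steps. The *load* of a chain on an edge $ij$ is $W_{ij}=N\sum_l|d^l_id^l_j|$. Lemma 3.2 gives
$$B(\mu^N-\mu^0)\le\sum_eW_e|\Theta_e| . \tag{6.1}$$

**Lemma 6.1.** *Take one chain to each node $j$, and let $\bar W$ be their average load.*

1. *Fix a vertex $o$ of $Q$ and $0<\rho<\frac12$. If the chain to $j$ starts at the point $o+\frac\rho2(p_j-o)$, then $\max_e\bar W_e\le C/(nkR^2)$.*
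2. *If all the chains start at one node $i$, then $\sum_e\bar W_e^2\le C/(kR^2)$.*

**Proof.** Step $l$ loads $e$ only if $y_l$ is within $R$ of $m_e$. This load is $O(N/k^2)$, apart from a term $O(N/k)$ on the edges at an end node of the chain. The terms from the end nodes $j$ add $O(N/(nk))$ to each $\bar W_e$.

The map $p_j\mapsto y_l$ is a homothety, with some ratio $\lambda_l$. So $y_l$ is within $R$ of $m_e$ for $O(k/\lambda_l^r)$ nodes $j$. In part 1, $\lambda_l\ge\rho/2$. Summing over $l$ gives $\bar W_e\le CN^2/(nk)$.

In part 2, $\lambda_l=l/N$, so the count is $O(n/l^r)$. If $\|m_e-p_i\|=DR$, only steps $l\ge\max\{1,4D-4\}$ contribute. Hence
$$\bar W_e\le\frac{CN}{k^2(1+D)^{r-1}}+\frac{CN}k\,\mathbf 1\{i\in e\}.$$
The first term absorbs $N/(nk)$. There are $O(k^2l^{r-1})$ edges with $l-1\le D<l$. Thus
$$\sum_e\bar W_e^2\le CN^2\Big(\frac{\log N}{k^2}+\frac1k\Big)\le\frac{CN^2}k .$$
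Since $N=O(1/R)$, both parts follow. ∎

**Theorem 6.1.** *Let $\hat x$ be given by Method 1 or Method 2, from any optimum.*

1. *Suppose that the anchors are the nodes in the $2^r$ corner cubes of a fixed side $0<\rho<\frac12$. Then, for $SNL_2$ and for $SNL_1$, whp*
$$c\,\frac{\sigma}{R^2\sqrt k}\le\operatorname{err}(\hat x)\le C\,\frac{\sigma}{R^2\sqrt k}.$$
2. *Suppose that $r=2$ and the anchors are the four corners. Then, for $SNL_2$, whp*
$$c\,\frac{\sigma}{R^2\sqrt k}\le\operatorname{err}(\hat x)\le C\,\frac{\sigma}{R^2}.$$

**Proof.** The lower bounds follow from Theorem 5.1.

*Method 1.* Put $u_j=x_j-p_j$. For each vertex $o$ of $Q$, use the chains from the corresponding part of Lemma 6.1. In part 2 they start at the anchor at $o$, and we set $\rho=0$. In both parts $\mu^0$ is supported on anchors, so $q(\mu^0)=(p(\mu^0),0)$. Therefore (6.1) reads
$$\|u_j\|^2+\|h_j\|^2+(2-\rho)\,u_j\cdot(p_j-o)\le\sum_eW_e^{o,j}|\Delta_e| .$$
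Choose $o$ according to the signs of the coordinates of $u_j$, so that $u_j\cdot(p_j-o)\ge\operatorname{dist}(p_j,\partial Q)\|u_j\|$. Averaging over $j$ gives
$$\frac1n\sum_j\big(\|u_j\|^2+\|h_j\|^2\big)+\operatorname{err}(x)\le\bar\eta:=\sum_o\sum_e\bar W_e^o|\Delta_e| . \tag{6.2}$$

Now use Lemmas 6.1 and 4.1(a). In part 1, $\bar\eta\le CR^{-2}\|\Delta\|_1\le C\eta$. In part 2, we have $n=k/R^2$, and Cauchy–Schwarz gives
$$\bar\eta\le C(kR^2)^{-1/2}\sqrt{nk}\,\|\Delta\|_2\le C\sigma/R^2 .$$

*Method 2.* Put the origin at the centroid of the anchors. Let $\hat P=(X\ \ H)$ have the $n$ rows $q_i$. By (6.2),
$$\|X-P\|_F^2+\|H\|_F^2\le\bar\eta n .$$
Since $\|\hat x_i\|\le\|q_i\|$, the error is always $O(1+\sqrt{\bar\eta})$. So we may assume that $\bar\eta$ is below a small constant.

As $P^TP\succeq cnI$, the $r$ largest eigenvalues of $\hat P^T\hat P$ are then at least $cn$. Let $\Lambda$ be their diagonal matrix, with orthonormal eigenvectors $V=\binom{V_1}{V_2}$. The equation $V_2\Lambda=H^T\hat PV$ gives $\|V_2\|_{\rm op}\le C\sqrt{\bar\eta}$. So $V_1^TV_1=I+O(\bar\eta)$, and $V_1O_0=I+O(\bar\eta)$ for some orthogonal $O_0$.

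Method 2 returns $\hat PVO_*$, where the orthogonal matrix $O_*$ minimizes $\|AV_1O_*-A\|_F$. In both parts, $A$ has a bounded condition number. Comparison with $O_0$ therefore gives $V_1O_*=I+O(\bar\eta)$. Hence
$$\|\hat PVO_*-X\|_F\le\|X(V_1O_*-I)\|_F+\|HV_2\|_F\le C\bar\eta\sqrt n .$$
Thus the errors of the two methods differ by $O(\bar\eta)$. ∎

### 6.2 Comparison with Maximum Likelihood

We now check that the loss is due to the relaxation and is not forced by the data. For displacements $u$ that vanish at the anchors, let
$$(\mathcal Ru)_{ij}=2(p_i-p_j)\cdot(u_i-u_j),\qquad ij\in\mathcal E .$$
The Fisher information for the sensor positions is $\sigma^{-2}\mathcal R^T\mathcal R$.

**Lemma 6.2.** *In either setting of Theorem 6.1, $\mathcal R$ is injective. For every sensor, the $r\times r$ diagonal block of $(\mathcal R^T\mathcal R)^{-1}$ has trace of order $1/(kR^2)$.*

**Proof.** Define $\Theta_{ij}=2(p_i-p_j)\cdot(u_i-u_j)$ for all pairs. If $\sum d_i=0$, then $-\frac12d^T\Theta d=2p(d)\cdot u(d)$. So $\Theta_{ij}=-\frac N2\sum_l(d^l)^T\Theta d^l$ along a chain from $i$ to $j$. By Lemma 6.1(2), for each node $i$,
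$$\frac1n\sum_j|\Theta_{ij}|\le Cb,\qquad b:=\frac{\|\mathcal Ru\|}{R\sqrt k}.$$

Choose $r+1$ anchors whose simplex has volume bounded below. Then $\|u_j\|\le C\sum_a|\Theta_{aj}|$, summed over these anchors. Hence $n^{-1}\sum_j\|u_j\|\le Cb$. For a sensor $i$, it follows that
$$c\|u_i\|\le\frac1n\sum_j|(p_i-p_j)\cdot u_i|\le Cb .$$
This proves injectivity. It also proves the upper bound, since
$$y^T(\mathcal R^T\mathcal R)^{-1}y=\max_{u\ne0}\frac{(y\cdot u)^2}{\|\mathcal Ru\|^2}.$$
For the lower bound, take $u$ supported at $i$. Then $\|\mathcal Ru\|^2\le CkR^2\|u_i\|^2$. ∎

**Corollary 6.1.** *In either setting of Theorem 6.1, the Cramér–Rao error of each sensor has order $\sigma/(R\sqrt k)$. Unrelaxed least squares attains it to first order as $\sigma\to0$. The error of the relaxation is larger by a factor of order at least $1/R$, and of order exactly $1/R$ in the first setting.*

**Proof.** Fix the network. The derivation of (6.2) uses only feasibility, so it shows that $P$ is the only realization of the exact distances. The unrelaxed minimizers therefore tend to $P$ as $\sigma\to0$. Since $\mathcal R$ is injective, the stationarity equations give them the form
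$$P+\sigma(\mathcal R^T\mathcal R)^{-1}\mathcal R^T\xi+o(\sigma).$$
Apply Lemma 6.2 and Theorem 6.1. ∎

## 7 Concluding Remarks

We have measured the statistical cost of the SDP relaxation under the noise model that motivates least squares in [7].

1. Mean zero noise produces a systematic contraction. Its effect on the positions exceeds the Cramér–Rao error by a factor of order at least $1/R$. This proves the crowding reported in [4], for the random model studied here.

2. With anchors in corner cubes, the choice of norm and the choice between Methods 1 and 2 affect only the constant. No projection improves the order. We have not determined the constants, so our results do not rank the four combinations.

3. With four corner anchors, a factor $\sqrt k$ remains between our bounds, and the upper bound is proved only for $\ell_2$. All our upper bounds discount sensors near the boundary.

4. We have treated unit weights, without distance bounds or regularization. It remains open whether the regularization of [4], optimally tuned, changes the order of the error.

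## References

[1] E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *J. Mach. Learn. Res.* 14, 2013.

[2] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44:2479–2506, 2016.

[4] P. Biswas, T.-C. Liang, K.-C. Toh, Y. Ye, and T.-C. Wang. Semidefinite programming approaches for sensor network localization with noisy distance measurements. *IEEE Trans. Autom. Sci. Eng.* 3:360–371, 2006.

[5] P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. *Proc. IPSN*, 2004.

[6] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* 3, 1993.

[7] Y. Ding, N. Krislock, J. Qian, and H. Wolkowicz. Sensor network localization, Euclidean distance matrix completions, and graph realization. arXiv:math/0612388, 2006.

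[8] C. Ding and H.-D. Qi. Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction. *Math. Program.* 164, 2017.

[9] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13, 2013. arXiv:1103.1417.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[11] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[12] Y. Shen, H. Wymeersch, and M. Z. Win. Fundamental limits of wideband localization, Part II: Cooperative networks. *IEEE Trans. Inform. Theory* 56, 2010.

[13] M. Slawski, P. Li, and M. Hein. Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. *Proc. NIPS*, 2015.

[14] A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.* 109, 2007.

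[15] L. Zhang, G. Wahba, and M. Yuan. Distance shrinkage and Euclidean embedding via regularized kernel estimation. *J. R. Stat. Soc. Ser. B* 78, 2016.
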